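\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qd}{\bm{q}_{\mathrm{d}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname*{osc}}

\begin{document}

\title{Optimal Rest-to-Rest Attitude Maneuvers of Rigid Spacecraft Can Require Unwinding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unwinding-free attitude control assumes that a spacecraft at rest should turn the short way. In this paper, that assumption is disproved and its cost is estimated. First, it is shown that every rigid body admits per-axis torque limits and an open set of desired attitudes for which all minimum-time maneuvers end at the farther quaternion equilibrium. If the principal moments are distinct, suitable unequal limits produce this effect at any prescribed rotation angle in $(0,\pi)$. Sufficiently slender bodies exhibit it with equal limits, and a family of slender triaxial bodies exhibits it for the quadratic control effort. Next, selecting the nearer equilibrium is shown to increase the minimum time by a factor less than three, for all bodies and per-axis limits. In contrast, keeping the attitude error at most $\pi$ throughout the maneuver can be exponentially costly. For a triaxial body whose major-axis and minor-axis limits are of order $\varepsilon$, any fixed rotation by less than $\pi$ that moves the intermediate axis takes optimal time of order $\sqrt{\log(1/\varepsilon)}$, but time of order $\varepsilon^{-1/2}$ under this restriction.
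\end{abstract}

\section{Introduction}

Rest-to-rest reorientation is the basic large-angle task of spacecraft attitude control. It can be performed in two topologically different ways, because every attitude has two unit quaternions. A controller that steers to the farther one makes the body rotate by more than $\pi$. This behavior is known as unwinding, and its relation to the topology of the rotation group was explained in~\cite{bhat}.

Many controllers have been designed to suppress unwinding. Hysteretic switching was used in~\cite{mayhew}, and sliding surfaces adapted to the attitude manifold were constructed in~\cite{gomez,lopez}. In~\cite{dong1,dong2}, Dong, Wu and Zhang studied rest-to-rest maneuvers. Their sliding mode laws are designed to move the rotation angle monotonically to the nearer of $0$ and $2\pi$, both on and off the sliding surface. The motivation given in~\cite{dong1} is that unwinding wastes control effort, and the design is evaluated by its convergence time and torque magnitude.

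For a body that is already spinning, the farther equilibrium is known to be cheaper in some cases. Selection rules that account for the initial angular velocity were proposed in~\cite{schlanbusch,djupaa,goncalves}. For maneuvers from rest, it was found in~\cite{bilimoria} that the eigenaxis rotation is in general not time-optimal, and further minimum-time maneuvers were computed in~\cite{lee,pager}. Minimizing geodesics of an axisymmetric body were determined in~\cite{podobryaev}. However, we know of no theorem that decides whether the nearer equilibrium is always optimal for a torque-driven rest-to-rest maneuver, or that estimates what is lost by forbidding unwinding.

These two questions are addressed here. First, for every body with distinct principal moments and every angle in $(0,\pi)$, we find torque limits and a rotation by that angle for which the long way is strictly faster than every short maneuver (Theorem~\ref{th:triaxial}). Secondly, the long way is shown to be faster for some rotations close to a half-turn in two further cases: every remaining body with suitable limits, and every sufficiently slender body with equal limits (Theorem~\ref{th:runup}). Thirdly, the same reversal is proven for the isotropic effort $\int\|\bm u\|^2\dd t$ and a family of slender triaxial bodies (Theorem~\ref{th:effort}). Finally, we show that the nearer equilibrium always costs less than a factor three in time. For a triaxial body with weak major-axis and minor-axis actuators, however, keeping the error angle at most $\pi$ makes a fixed maneuver that moves the intermediate axis exponentially slower (Theorem~\ref{th:price}).

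The lower bounds hold for all admissible torque histories, and thus for all feedback laws. The examples are asymptotic, and we do not quantify how small their parameters must be. Two of the proofs use the classical instability of rotation about the intermediate axis~\cite{ashbaugh}. The use of gyroscopic coupling in place of a missing actuator is also classical~\cite{crouch}.

Vectors and quaternions are written in bold, $\bm e_1,\bm e_2,\bm e_3$ is the standard basis, and $\otimes$ is the quaternion product. For a unit vector $\bm k$, we write $\exp(\varphi\bm k/2)=\cos(\varphi/2)+\bm k\sin(\varphi/2)$. The Euclidean norm is $\|\cdot\|$, and $\osc f=\max f-\min f$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Mathematical model}

\subsection{Attitude kinematics and dynamics}

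In principal axes, the spacecraft is described by
\begin{equation}
\dot{\bm q}=\tfrac12\bm q\otimes\bm\omega,\qquad
J\dot{\bm\omega}=-\bm\omega\times J\bm\omega+\bm u, \label{model}
\end{equation}
where $\bm q$ is a unit quaternion with rotation matrix $R$, and $J=\mathrm{diag}(J_1,J_2,J_3)$. As for any rigid body, the moments are positive and satisfy the triangle inequalities. Hence the coefficients
\[
c_1=\frac{J_2-J_3}{J_1},\qquad c_2=\frac{J_3-J_1}{J_2},\qquad c_3=\frac{J_1-J_2}{J_3}
\]
lie in $[-1,1]$. The torque is measurable, and in minimum-time problems it obeys
\begin{equation}
|u_k|\le U_k,\qquad U_k>0,\qquad k=1,2,3. \label{limits}
\end{equation}
The axes may be relabeled freely, with one of them reversed if necessary. Stretching time by a factor $\lambda$ divides the torque by $\lambda^2$.

\subsection{Scaled kinematics and dynamics}

Identify $\xi\in\mathbb C$ with the vector $\bm\xi=(\re\xi)\bm e_2+(\im\xi)\bm e_3$, and let $\varepsilon>0$. As long as $R\bm e_1\neq-\bm e_1$, we can write
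\begin{equation}
\bm q=Q_\varepsilon(\varphi,\xi):=\frac{1+\varepsilon\bm\xi/2}{\sqrt{1+\varepsilon^2|\xi|^2/4}}\otimes\exp(\varphi\bm e_1/2). \label{chart}
\end{equation}
The quaternion determines $\xi$, and it determines the roll angle $\varphi$ modulo $4\pi$. Adding $2\pi$ to $\varphi$ changes the sign of $\bm q$. The angle between $R\bm e_1$ and $\bm e_1$, called the tilt, equals $2\arctan(\varepsilon|\xi|/2)$.

Put $z=z_2+\ii z_3=(\omega_2+\ii\omega_3)/\varepsilon$, $u_1=J_1v_1$, and $u_k=\varepsilon J_kv_k$ for $k=2,3$. Then~(\ref{model}) becomes
\begin{equation}
\begin{aligned}
\dot\varphi&=\omega_1+\tfrac12\varepsilon^2\im(\bar\xi\ee^{\ii\varphi}z), &
\dot\xi&=(1+\tfrac14\varepsilon^2|\xi|^2)\ee^{\ii\varphi}z,\\
\dot\omega_1&=\varepsilon^2c_1z_2z_3+v_1, &
\dot z_2&=c_2\omega_1z_3+v_2,\qquad \dot z_3=c_3\omega_1z_2+v_3 .
\end{aligned}\label{scaled}
\end{equation}
The limits
\begin{equation}
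(U_1,U_2,U_3)=(J_1,\ \varepsilon a_2J_2,\ \varepsilon a_3J_3) \label{scaledlimits}
\end{equation}
correspond to $|v_1|\le1$, $|v_2|\le a_2$ and $|v_3|\le a_3$. System~(\ref{scaled}) with $\varepsilon=0$ is called the \emph{reduced model}.

\subsection{Unwinding phenomenon}

A \emph{maneuver to} $\bm p$ is a solution of~(\ref{model}) that starts at rest at $\bm q=1$ and ends at rest at $\bm q=\bm p$. Let the desired attitude be a rotation by $\theta_0\in[0,\pi)$, and let $\qd$ be its quaternion with positive scalar part. The error angle
\[
\theta(t)=2\arccos\big(\qd^{\mathrm T}\bm q(t)\big)\in[0,2\pi]
\]
satisfies $\theta(0)=\theta_0$ and $|\dot\theta|\le\|\bm\omega\|$.

A maneuver to $\qd$ ends at $\theta=0$ and is called \emph{short}. A maneuver to $-\qd$ ends at $\theta=2\pi$ and is called \emph{long}. Both reach the desired attitude, but a long maneuver has total rotation
\begin{equation}
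\int\|\bm\omega\|\dd t\ge2\pi-\theta_0>\pi. \label{length}
\end{equation}
A short maneuver is called \emph{unwinding-free} if $\theta(t)\le\pi$ at all times. This requirement is weaker than the monotonicity sought in~\cite{dong1,dong2}. It is also weaker than requiring a total rotation of at most $\pi$.

\begin{remark}
If $\bm\omega$ itself is the control, and the running cost and constraints are even functions of $\bm\omega$ alone, then the long way is never better. Indeed, a path from $1$ to $-\qd$ passes at some time $t_*$ through a pure quaternion $\bm p$, and $\bm p^{-1}=-\bm p$. Follow $\bm p^{-1}\otimes\bm q(t_*-t)$ until $t_*$, and $-\bm q(t)$ afterwards. This path ends at $\qd$ and has the same cost. The same reversal symmetry underlies the half-turn stratum of the cut locus in~\cite{podobryaev}. The construction makes $\bm\omega$ jump at $t_*$, so it does not apply to~(\ref{model}).
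\end{remark}

\subsection{Control objective}

Let $T(\bm p)$ be the least duration of a maneuver to $\bm p$ under~(\ref{limits}), and put $T_{\mathrm{opt}}=\min\{T(\qd),T(-\qd)\}$. Let $T_{\mathrm{uf}}$ be the infimum of the durations of unwinding-free maneuvers. Finally, let $E(\bm p)$ be the infimum of $\int_0^1\|\bm u\|^2\dd t$ over maneuvers to $\bm p$ of unit duration, without torque limits. Our objective is to compare $T(\qd)$ with $T(-\qd)$, $E(\qd)$ with $E(-\qd)$, and $T_{\mathrm{uf}}$ with $T_{\mathrm{opt}}$.

For a prescribed duration $t_{\mathrm f}$, the least peak value of $\max_k|u_k|/U_k$ equals $(T/t_{\mathrm f})^2$. Thus every result on time is also a result on peak torque.

\section{Optimality and cost of unwinding}

Four scalar or limiting facts are collected in subsection~\ref{sec:lemmas}. Optimal long maneuvers are obtained in subsections~\ref{sec:triaxial} to~\ref{sec:effort}. The cost of avoiding unwinding is estimated in subsection~\ref{sec:price}.

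\subsection{Some lemmas}\label{sec:lemmas}

Let $P=(\varepsilon,c_1,c_2,c_3,a_2,a_3,\Delta,D)$, where $\varepsilon,a_2,a_3\ge0$, $\Delta\in\mathbb R$ and $D\in\mathbb C$. Denote by $\tau(P)\in[0,\infty]$ the infimum of the times in which~(\ref{scaled}) can be steered from the zero state to rest with $\xi=D$ and $\varphi\in\Delta+4\pi\mathbb Z$. We write $\tau(\Delta,D)$ when the other parameters are fixed.

\begin{lemma}\label{lem:limit}
Suppose that $\varepsilon=0$ at $P_0$.

(i) The function $\tau$ is lower semicontinuous at $P_0$, and $\tau(P_0)$ is attained if it is finite.

(ii) If $a_2,a_3>0$ at $P_0$, then $\tau$ is finite and continuous at $P_0$. Moreover, $T(Q_\varepsilon(\Delta,D))=\tau(P)$ for every spacecraft with limits~(\ref{scaledlimits}) whose parameters $P$ are close to $P_0$.
\end{lemma}

\begin{proof}
For $\varepsilon=0$, we have $|\omega_1|\le t$, and $z$ solves a linear equation. Hence solutions are bounded on bounded time intervals, uniformly in the control. By Gronwall's inequality, the same holds for $P$ near $P_0$. Consider maneuvers of bounded duration for $P_n\to P_0$. Along a subsequence, the durations converge, the states converge uniformly, and the controls converge weakly$^*$. Since~(\ref{scaled}) is affine in the control, the limit is an admissible maneuver for $P_0$. This proves (i).

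Equations~(\ref{scaled}) express $v_1,v_2,v_3$ as continuous functions of the parameters and of $(\varphi,\xi)$ with its first two derivatives. If $a_2,a_3>0$, any smooth rest-to-rest path is admissible after it is slowed down, so $\tau(P_0)<\infty$. Take an optimal path for $P_0$, and add a small cubic polynomial to meet the end conditions of $P$. The resulting controls satisfy the limits up to a factor $1+o(1)$, which is removed by stretching time. Thus $\tau$ is also upper semicontinuous at $P_0$. Finally, $\xi$ stays bounded during any motion of duration at most $\tau(P_0)+1$. Such a motion cannot leave the chart~(\ref{chart}), which gives the last assertion.
\end{proof}

Suppose that a reduced model with $a_2,a_3>0$ satisfies
\begin{equation}
\tau(\Delta+2\pi,D)<\tau(\Delta,D)\quad\text{for some }|\Delta|<\pi\text{ and }D\in\mathbb C. \label{criterion}
\end{equation}
By Lemma~\ref{lem:limit}, every nearby spacecraft then has $T(-\qd)<T(\qd)$ for $\qd=Q_\varepsilon(\Delta',D')$, where $(\Delta',D')$ ranges over a fixed neighborhood of $(\Delta,D)$. These desired attitudes form an open set.

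The next lemma describes rolls of nearly minimum duration. For a fixed $\kappa>0$, let
\[
\nu=\kappa+\ii,\qquad \gamma=\int_0^\infty\ee^{-\kappa t^2/2}\dd t,\qquad
\Gamma=\int_{-\infty}^{\infty}\ee^{-\nu t^2/2}\dd t=\sqrt{2\pi/\nu}\ne0 .
\]
Let $\beta_L(t)$ equal $t^2/2$ on $[0,\sqrt L]$ and $L-(2\sqrt L-t)^2/2$ on $[\sqrt L,2\sqrt L]$. Extend it to $\mathbb R$ by the constants $0$ and $L$.

\begin{lemma}\label{lem:roll}
Let $|\ddot\varphi|\le1$ and $\varphi\le L$ on $[0,t_0]$, with $\varphi(0)=0$, $\varphi(t_0)=L\ge1$ and $\dot\varphi(0)=\dot\varphi(t_0)=0$. Then $s:=t_0-2\sqrt L\ge0$. If $s\le1$, then
\begin{gather}
\varphi(r)-\varphi(t)\le s\sqrt L+s^2/2\qquad(0\le r\le t\le t_0), \label{mono}\\
\int_0^{t_0}\ee^{-\kappa\varphi}\dd t=\gamma+O(s+\ee^{-\kappa L/3}),\qquad
\int_0^{t_0}\ee^{\nu(\varphi-L)}\dd t=\frac\Gamma2+O(s+\ee^{-\kappa L/3}). \label{laplace}
\end{gather}
\end{lemma}

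\begin{proof}
Since $|\dot\varphi|\le\min\{t,t_0-t\}$, we have $L\le t_0^2/4$. We claim that
\begin{equation}
\beta_L(t-s)-s^2/2\le\varphi(t)\le\beta_L(t). \label{sandwich}
\end{equation}
The upper bound is immediate outside $(\sqrt L,2\sqrt L)$. On that interval, it follows from the convexity of $\varphi-\beta_L$. The lower bound follows from Taylor's formula at $0$ when $t\le s$, and at $t_0$ when $t\ge s+\sqrt L$. In between, it follows from the concavity of $\varphi(t)-\beta_L(t-s)$.

Now~(\ref{mono}) follows from $0\le\dot\beta_L\le\sqrt L$. Direct integration gives~(\ref{laplace}) when $\varphi$ is replaced by either bound in~(\ref{sandwich}). This proves the first estimate. For the second, use
\[
|\ee^{\nu x}-\ee^{\nu y}|\le(|\nu|/\kappa)\,|\ee^{\kappa x}-\ee^{\kappa y}|,
\]
and note that the integrals of $\ee^{\kappa(\varphi-L)}$ for the two bounds differ by $O(s)$.
\end{proof}

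For $0\le\eta<1$, put $h=\sqrt{\pi+\eta}$ and $\varphi_\eta(t)=ht-t|t|/2$ on $[-h,h]$. This is the fastest roll from $-(\pi+\eta)/2$ to $(\pi+\eta)/2$. A \emph{rival} of $\varphi_\eta$ is a function $\tilde\varphi$ on $[-h,h]$ whose second derivative is bounded by $1$, whose first derivative vanishes at $\pm h$, and for which $\tilde\varphi(\pm h)=\pm(\pi-\eta)/2$. Define
\[
F(\varphi,\zeta)=\int_{-h}^{h}\re(\ee^{\ii\varphi}\zeta)\dd t,
\]
where the complex function $\zeta$ is extended by zero outside $[-h,h]$.

\begin{lemma}\label{lem:rival}
Let $\eta_n\downarrow0$, and let $\tilde\varphi_n$ be a rival of $\varphi_{\eta_n}$. Then $|\tilde\varphi_n-\varphi_{\eta_n}|\le\eta_n$. Suppose further that $\zeta_n\to\zeta_0$ weakly$^*$ in $L^\infty$, that $g=-\im(\ee^{\ii\varphi_0}\zeta_0)$ is odd, and that
\[
G(t):=\int_t^{\sqrt\pi}g\dd r>0\qquad(0\le t<\sqrt\pi).
\]
Then $F(\tilde\varphi_n,\zeta_n)<F(\varphi_{\eta_n},\zeta_n)$ for all large $n$.
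\end{lemma}

\begin{proof}
Let $w=\varphi_{\eta_n}-\tilde\varphi_n$. The derivative $\dot w$ vanishes at $\pm h$, is nondecreasing for $t<0$, and is nonincreasing for $t>0$. Therefore $w$ increases from $-\eta_n$ to $\eta_n$, and at least half of the increase occurs on $[-h/2,h/2]$.

Put $g_n=-\im(\ee^{\ii\varphi_{\eta_n}}\zeta_n)$ and $G_n(t)=\int_t^hg_n\dd r$. Then $G_n$ converges uniformly to $G$, which is even and vanishes for $|t|\ge\sqrt\pi$. Taylor's formula and integration by parts give
\begin{align*}
F(\varphi_{\eta_n},\zeta_n)-F(\tilde\varphi_n,\zeta_n)
&=-\eta_nG_n(-h)+\int_{-h}^hG_n\dot w\dd t+O(\eta_n^2)\\
&\ge\eta_n\Big(\min_{|t|\le h/2}G(t)-o(1)\Big)>0. \qedhere
\end{align*}
\end{proof}

The last lemma concerns the quadratic effort. Let $W(a)$ be the minimum of
\[
\mathcal W(\psi)=\int_{-1}^1\big(\psi''^{\,2}+54(1-s^2)\cos^2\psi\big)\dd s
\]
over $\psi\in H^2(-1,1)$ with $\psi(\pm1)=\pm a$ and $\psi'(\pm1)=0$. The minimum exists by weak compactness.

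\begin{lemma}\label{lem:beam}
For all sufficiently small $\eta>0$, we have $W\big(\frac{\pi+\eta}2\big)<W\big(\frac{\pi-\eta}2\big)$.
\end{lemma}

\begin{proof}
Let $\chi(s)=(3s-s^3)/2$. Every admissible $\psi$ satisfies $\int\psi''\chi''\dd s=6a$. Adding $\eta\chi$ to a minimizer $\psi$ for $a=(\pi-\eta)/2$ gives
\[
W\Big(\frac{\pi+\eta}2\Big)-W\Big(\frac{\pi-\eta}2\Big)\le\eta\Big(6\pi-54\int_{-1}^1(1-s^2)\chi\sin2\psi\dd s\Big)+O(\eta^2).
\]
As $\eta\to0$, every sequence of these minimizers has a subsequence that converges uniformly to a minimizer for $a=\pi/2$. It thus suffices to prove that the bracket is negative for every minimizer $\psi$ with $a=\pi/2$.

Write $\psi=p+f$, with $p$ odd and $f$ even. On $[0,1]$, put $x=\chi(s)$ and $2p=\pi x+y$. Note that $54(1-s^2)\dd s=36\dd x$. The odd part of the Euler--Lagrange equation is
\begin{equation}
y''''=54(1-s^2)\cos2f\,\sin2p,\qquad y(0)=y''(0)=y(1)=y'(1)=0. \label{beam}
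\end{equation}
The Green function of this boundary problem is symmetric and equals $s(1-r)^2[3r-(2+r)s^2]/12$ for $s\le r$. It is therefore nonnegative. Comparison with the right side $54(1-s^2)$ yields
\[
|y|\le0.15\,B(s),\qquad B(s)=6s-20s^3+15s^4-s^6 .
\]
We have $B\le6s\le6x$ and $10(1-x)-B=(1-s)^3(10+9s-3s^2-s^3)\ge0$. The latter gives $B<1.49$ for $s\ge2/3$. On $[0,2/3]$, the polynomial $B$ is concave, with $B(0.4)<1.5$, $0<B'(0.4)<0.18$ and $B'(0.5)<0$. Hence $B<1.52$ on $[0,1]$, and
\begin{equation}
|y|\le\min\{0.23,\ 0.9x,\ 1.5(1-x)\},\qquad 0\le2p\le\pi. \label{ybound}
\end{equation}

Next, we prove that $f=0$. Let $f_*=\max|f|$. Since $f'(0)=f(1)=f'(1)=0$, we have $f(s)=\int_0^1((r-s)_+-k)f''(r)\dd r$ for every constant $k$. A $1$-Lipschitz function on $[0,1]$ has variance at most $1/12$, so $12f_*^2\le\int_0^1f''^{\,2}\dd s$. The inequality $\mathcal W(\psi)\le\mathcal W(p)$ reads $\int_0^1f''^{\,2}\dd s\le36\int_0^1\sin^2f\cos2p\dd x$. Therefore,
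\begin{equation}
f_*^2\le3\max(\sin^2f)\int_0^1(\cos2p)_+\dd x. \label{even}
\end{equation}
By~(\ref{ybound}), the integral is at most $1.23/\pi$. Thus $f_*<\pi/2$ and $f_*^2\le1.18\sin^2f_*$. As $1.18<\pi^2/8$, it follows that $f_*<\pi/4$. The right side of~(\ref{beam}) is then nonnegative, so $y\ge0$. The integral in~(\ref{even}) is now at most $1/\pi$. This gives $f_*^2\le(3/\pi)f_*^2$, and hence $f=0$.

It remains to show that $\int_0^1x\sin2p\dd x>\pi/12$. Since $0\le y\le0.23$,
\[
\sin\pi x-\sin2p=2\sin\frac y2\,\sin\Big(\pi x+\frac y2-\frac\pi2\Big)\le y\min\{1,\pi(x-0.46)_+\}.
\]
Together with~(\ref{ybound}), this yields
\begin{align*}
\int_0^1x\sin2p\dd x&\ge\frac1\pi-0.23\pi\int_{0.46}^{0.8}x(x-0.46)\dd x-1.5\int_{0.8}^1x(1-x)\dd x\\
&>0.3183-0.0287-0.0260=0.2636>\frac\pi{12}. \qedhere
\end{align*}
\end{proof}

\subsection{Long maneuvers at every rotation angle}\label{sec:triaxial}

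Suppose that the principal moments are distinct, and label them so that $J_2<J_1<J_3$. Then $c_2,c_3>0$. Put $\kappa=\sqrt{c_2c_3}$ and $b=\sqrt{c_2}+\ii\sqrt{c_3}$. Define real variables $y_\pm$ and $w_\pm$ by $z=by_++\bar by_-$ and $v_2+\ii v_3=bw_++\bar bw_-$. For every $\varepsilon$, the last two equations of~(\ref{scaled}) become
\begin{equation}
\dot y_\pm=\pm\kappa\omega_1y_\pm+w_\pm . \label{modes}
\end{equation}
For $a_k=\sqrt{c_k}$, the limits on $v_2$ and $v_3$ are equivalent to $|w_+|+|w_-|\le1$.

By~(\ref{modes}), rolling out by an angle $L_1$ amplifies the effect of the weak torques, and rolling back by $L_2$ allows the body to be stopped. The two rolls take time $2\sqrt{L_1}+2\sqrt{L_2}$. For a given sum $L_1+L_2$, this time decreases as the net roll $|L_1-L_2|$ increases. The following theorem exploits this fact.

\begin{theorem}\label{th:triaxial}
Let $J_2<J_1<J_3$ and $\theta_0\in(0,\pi)$, and take the limits~(\ref{scaledlimits}) with $a_k=\sqrt{c_k}$. For every sufficiently small $\varepsilon>0$, there is an open set of desired attitudes on which $T(-\qd)<T(\qd)$. This set contains a rotation by exactly $\theta_0$.
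\end{theorem}

\begin{proof}
We verify~(\ref{criterion}) for the reduced model. For a large integer $N$, let
\[
\Lambda=N\pi-\arg(b\Gamma),\qquad D=|b\Gamma|\,\gamma\,\ee^{\kappa(\Lambda-\pi)}\ee^{\ii\theta_0/2},\qquad
S(x)=2\sqrt{\Lambda+x}+2\sqrt{\Lambda-x}.
\]
We shall prove that
\begin{equation}
\tau(\theta_0+2\pi,D)\le S(\pi-\theta_0/2)+C\ee^{-c\Lambda},\qquad
\tau(\theta_0,D)\ge S(\theta_0/2)-C\ee^{-c\Lambda}. \label{twobounds}
\end{equation}

\emph{Step 1: The end point of an out-and-back roll.} Consider a maneuver of duration $t_{\mathrm f}$ along which $\varphi$ is maximal at $t_0$. Put
\[
L_1=\varphi(t_0),\qquad L_2=\varphi(t_0)-\varphi(t_{\mathrm f}),\qquad s=t_{\mathrm f}-2\sqrt{L_1}-2\sqrt{L_2},\qquad Y=y_+(t_0),
\]
and assume that
\begin{equation}
L_1,L_2=\Lambda+O(\log\Lambda),\qquad s=O(\Lambda^{-1/2}\log\Lambda). \label{regime}
\end{equation}
Lemma~\ref{lem:roll} applies to $\varphi$ on $[0,t_0]$, and to $\varphi(t_{\mathrm f}-t)-\varphi(t_{\mathrm f})$ on $[0,t_{\mathrm f}-t_0]$. Since the maneuver starts and ends at rest,
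\begin{equation}
y_\pm(t)=\int_0^t\ee^{\pm\kappa(\varphi(t)-\varphi(r))}w_\pm(r)\dd r=-\int_t^{t_{\mathrm f}}\ee^{\pm\kappa(\varphi(t)-\varphi(r))}w_\pm(r)\dd r. \label{duhamel}
\end{equation}
The right side of~(\ref{mono}) is $O(\log\Lambda)$. Using the first integral for $t\le t_0$ and the second for $t\ge t_0$, we get $y_-=O(\Lambda^C)$. In the same way,
\[
y_+(t)-Y\ee^{\kappa(\varphi(t)-L_1)}=-\int_t^{t_0}\ee^{\kappa(\varphi(t)-\varphi(r))}w_+(r)\dd r=O(\Lambda^C).
\]
Now integrate $\dot\xi=\ee^{\ii\varphi}(by_++\bar by_-)$, evaluate~(\ref{duhamel}) at $t_0$, and apply~(\ref{laplace}). This gives
\begin{gather}
\xi(t_{\mathrm f})=bY\ee^{\ii L_1}\big(\Gamma+O(s+\ee^{-c\Lambda})\big)+O(\Lambda^C), \label{endpoint}\\
|Y|\le(\gamma+o(1))\,\ee^{\kappa\min\{L_1,L_2\}}. \label{amplitude}
\end{gather}

\emph{Step 2: A long maneuver.} For $|\delta|\le1$, take
\[
L_1=\Lambda-\pi+\theta_0/2+\delta,\qquad L_2=\Lambda+\pi-\theta_0/2+\delta .
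\]
Roll out along $\beta_{L_1}$ and back along $\beta_{L_2}$. Then $s=0$, and the net roll is $\theta_0-2\pi$. Set $w_-=0$. Set $w_+=1$ during the first roll, and during the second let $w_+$ be the constant for which $y_+(t_{\mathrm f})=0$. By~(\ref{laplace}) and~(\ref{duhamel}), this constant has modulus $(1+o(1))\ee^{\kappa(L_1-L_2)}<1$, and $Y=(\gamma+o(1))\ee^{\kappa L_1}$.

By~(\ref{endpoint}), the argument of $\xi(t_{\mathrm f})$ is $\theta_0/2+\delta+O(\ee^{-c\Lambda})$ modulo $\pi$. By continuity, $\xi(t_{\mathrm f})$ is a real multiple of $D$ for some $\delta=O(\ee^{-c\Lambda})$. Its modulus is then $(1+o(1))\ee^{\kappa\theta_0/2}|D|>|D|$. Multiplying $w_+$ by a suitable number in $(-1,1)$ gives $\xi(t_{\mathrm f})=D$. This proves the first bound in~(\ref{twobounds}).

\emph{Step 3: Every fast short maneuver satisfies~(\ref{regime}).} Consider a maneuver with $\xi(t_{\mathrm f})=D$, $\varphi(t_{\mathrm f})\in\theta_0+4\pi\mathbb Z$ and $t_{\mathrm f}\le S(\theta_0/2)\le4\sqrt\Lambda$. At some time $t'$, one of $|y_\pm|$ is at least $|D|/(2|b|t_{\mathrm f})$. The reduced model has the symmetry
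\[
(\varphi,y_+,y_-,\xi)\mapsto(-\varphi,y_-,y_+,\bar\xi).
\]
We may therefore assume that $y_+$ is the large variable, provided that $\theta_0$ is replaced by $\sigma\theta_0$ in both end conditions, where $\sigma=\pm1$.

Let $t_1$ and $t_2$ minimize $\varphi$ on $[0,t']$ and $[t',t_{\mathrm f}]$, respectively. By~(\ref{duhamel}),
\[
\varphi(t')-\varphi(t_k)\ge H:=\Lambda-C\log\Lambda,\qquad k=1,2.
\]
Let $t_0$ maximize $\varphi$ on $[t_1,t_2]$. The roll rate vanishes at $t_1$, $t_0$ and $t_2$, so both $t_0-t_1$ and $t_2-t_0$ are at least $2\sqrt H$. Hence $t_1$ and $t_{\mathrm f}-t_2$ are $O(\Lambda^{-1/2}\log\Lambda)$, and $\varphi$ varies by $o(1)$ on $[0,t_1]$ and on $[t_2,t_{\mathrm f}]$. It follows that $t_0$ is a global maximizer and that $L_1,L_2\ge H-1$. Together with $t_{\mathrm f}\le4\sqrt\Lambda$ and $s\ge0$, this proves~(\ref{regime}).

\emph{Step 4: The lower bound.} Since $Y$ is real, the argument of~(\ref{endpoint}) and the end condition on $\varphi$ give
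\[
L_1=\Lambda+\sigma\theta_0/2+k\pi+\delta,\qquad L_2=\Lambda-\sigma\theta_0/2+j\pi+\delta,\qquad |\delta|\le C(s+\ee^{-c\Lambda}),
\]
with integers $j\equiv k\pmod4$. The modulus of~(\ref{endpoint}) and~(\ref{amplitude}) give $\min\{L_1,L_2\}\ge\Lambda-\pi-o(1)$. The rest of the argument is symmetric in $L_1$ and $L_2$, so let $\sigma=1$. Then $j\ge0$ and $k\ge-1$ for large $N$. Put
\[
S_{jk}=2\sqrt{\Lambda+\theta_0/2+k\pi}+2\sqrt{\Lambda-\theta_0/2+j\pi}.
\]
If $k\ge0$, then $S_{jk}\ge S(\theta_0/2)$. If $k=-1$, then $j\ge3$, and
\[
S_{jk}\ge4\sqrt\Lambda+2\pi\Lambda^{-1/2}-C\Lambda^{-3/2}>S(\theta_0/2).
\]
In both cases,
\[
t_{\mathrm f}\ge s+S_{jk}-C\Lambda^{-1/2}|\delta|\ge S(\theta_0/2)+s(1-C\Lambda^{-1/2})-C\ee^{-c\Lambda}.
\]
This proves the second bound in~(\ref{twobounds}).

Finally, Taylor's formula gives
\[
S(\theta_0/2)-S(\pi-\theta_0/2)=\frac{\pi(\pi-\theta_0)}{2\Lambda^{3/2}}+O(\Lambda^{-7/2}).
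\]
Thus~(\ref{criterion}) holds with $\Delta=\theta_0$ for a large $N$, which we now fix. Choose $\Delta'$ close to $\theta_0$ with $\cos(\Delta'/2)=\cos(\theta_0/2)\sqrt{1+\varepsilon^2|D|^2/4}$. Then $Q_\varepsilon(\Delta',D)$ is a rotation by $\theta_0$, and $\Delta'\to\theta_0$ as $\varepsilon\to0$. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\subsection{Symmetric bodies and equal torque limits}

Near the half-turn, a second mechanism is available. A slightly longer roll spends more time at the roll angles where the transverse torques are most effective. This requires neither distinct moments nor unequal limits.

\begin{theorem}\label{th:runup}
There is a nonempty open set of desired attitudes with $T(-\qd)<T(\qd)$ in each of the following cases.

(i) At least two principal moments are equal, and the limits~(\ref{limits}) are suitably chosen.

(ii) $U_1=U_2=U_3$ and $J_1\le\varepsilon_0J_2$, where $\varepsilon_0>0$ is an absolute constant.
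\end{theorem}

\begin{proof}
In the reduced model, adding a constant to $\varphi$ only multiplies $\xi$ by a constant of modulus one. We may thus start at time $-h$ with $\varphi=-(\pi+\eta)/2$. In each case we construct a maneuver with roll $\varphi_\eta$ and displacement $D_\eta=\int\ee^{\ii\varphi_\eta}z\dd t$. Its net roll is $\Delta+2\pi$, where $\Delta=\eta-\pi$.

Suppose that $D_\eta$ can also be reached in time at most $2h$ with net roll in $\Delta+4\pi\mathbb Z$. Extend this maneuver to $[-h,h]$ by resting. Its net roll has modulus at most $h^2=\pi+\eta$, so it equals $\eta-\pi$. The transformation
\[
(\varphi(t),z(t))\mapsto(\varphi(-t)+\pi,\ -z(-t))
\]
preserves admissibility and displacement, and it turns the roll into a rival of $\varphi_\eta$. We assume that such rivals exist for a sequence $\eta_n\downarrow0$, and derive a contradiction. By Lemma~\ref{lem:limit}(i), the short minimum time then exceeds $2h$ for small $\eta$.

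(i) Label the axes so that $J_1=J_2$. Then $c_3=0$. First take $a_2=1$ and $a_3=0$. In this case $z=y$ is real and is subject only to $|\dot y|\le1$ and $y(\pm h)=0$. Define $D_\eta$ by a choice of $y$ that maximizes
\[
\im D_\eta=\int y\sin\varphi_\eta\dd t=F(\varphi_\eta,-\ii y).
\]
If $(\tilde\varphi_n,y_n)$ also reaches $D_{\eta_n}$, then $\zeta_n=-\ii y_n$ satisfies
\begin{equation}
F(\tilde\varphi_n,\zeta_n)\ge F(\varphi_{\eta_n},\zeta_n). \label{contra}
\end{equation}
A subsequence of $y_n$ converges uniformly to a maximizer $y_0$ for $\eta=0$.

The function $Z(t)=\int_t^{\sqrt\pi}\sin\varphi_0\dd r$ is even and strictly decreasing in $|t|$, and
\[
\int y\sin\varphi_0\dd t=\int\dot y\,\big(Z(t)-Z(\sqrt\pi/2)\big)\dd t.
\]
Hence $\dot y_0=1$ for $|t|<\sqrt\pi/2$, and $\dot y_0=-1$ on the rest of the interval. Thus $g=y_0\cos\varphi_0$ is odd, and it is positive on $(0,\sqrt\pi)$. Lemma~\ref{lem:rival} now contradicts~(\ref{contra}).

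Fix a small $\eta$. For small $a_3>0$, the long maneuver remains admissible, and the short minimum time still exceeds $2h$ by Lemma~\ref{lem:limit}(i). This gives~(\ref{criterion}).

(ii) Rescale time so that the common limit equals $J_1$, and put $\varepsilon=J_1/J_2$. By the triangle inequalities, $(c_2,c_3,a_2,a_3)\to(1,-1,1,1)$ as $\varepsilon\to0$. The coefficient $c_1$ lies in a compact set and does not enter the reduced model. It therefore suffices to verify~(\ref{criterion}) for the limiting values.

For these values, $\ddot\xi=\ee^{\ii\varphi}(v_2+\ii v_3)$. After multiplying $\xi$ by a complex constant, we have
\[
\ddot\xi=V:=\ee^{\ii\varphi}v,\qquad v\in K:=\mathrm{conv}\{\pm1,\pm\ii\}.
\]
The maneuver ends at rest exactly when $\int V\dd t=0$. In that case its displacement satisfies $-\re D=F(\varphi,(t-\ii\mu)v)$ for every real $\mu$. Define
\[
H_\eta(\mu)=\int_{-h}^h\max_{v\in K}\re\big((t-\ii\mu)\ee^{\ii\varphi_\eta}v\big)\dd t .
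\]
This function is convex, and it is coercive uniformly in $\eta$. For each $\mu$, the maximizing vertex is unique for almost every $t$. The corresponding $V$ satisfies $V(-t)=-\overline{V(t)}$ and $H_\eta'(\mu)=\int\im V\dd t$. At a minimizer $\mu_\eta$ of $H_\eta$, we thus have $\int V\dd t=0$. This defines a maneuver with $-\re D_\eta=H_\eta(\mu_\eta)$.

If $(\tilde\varphi_n,v_n)$ also reaches $D_{\eta_n}$, then~(\ref{contra}) holds with $\zeta_n=(t-\ii\mu_{\eta_n})v_n$. Along a subsequence, $\mu_{\eta_n}$ tends to a minimizer $\mu$ of $H_0$, and $v_n$ tends weakly$^*$ to a control that attains $H_0(\mu)$. This control is the maximizing vertex. With the corresponding $V$, the function in Lemma~\ref{lem:rival} is $g=\mu\re V-t\im V$, which is odd. Moreover, $\mu>0$, because
\[
H_0'(0)=2\int_0^{\pi/4}\Big(\frac1{\sqrt{\pi-2x}}-\frac1{\sqrt{2x}}\Big)\sin x\dd x<0 .
\]

On $(0,\sqrt\pi)$, the angle $\varphi_0(t)-\arg(t+\ii\mu)$ increases from $-\pi/2$ and stays below $\pi/2$. Hence $V$ equals $\ii\ee^{\ii\varphi_0}$, $\ee^{\ii\varphi_0}$ and $-\ii\ee^{\ii\varphi_0}$ on three consecutive intervals $I_1$, $I_2$ and $I_3$. We have $\varphi_0<\pi/4$ on $I_1$ and $\varphi_0>\pi/4$ on $I_3$.

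The function $\im V$ is positive on $I_1\cup I_2$ and negative on $I_3$, and its integral over $(0,\sqrt\pi)$ is zero. Consequently,
\[
-\int_t^{\sqrt\pi}r\im V\dd r>0\qquad(0\le t<\sqrt\pi).
\]
The function $\re V$ is negative only on $I_1$, and the vanishing integral of $\im V$ gives
\[
\int_{I_1}\sin\varphi_0\dd t\le\int_{I_1}\cos\varphi_0\dd t\le\int_{I_3}\cos\varphi_0\dd t\le\int_{I_3}\sin\varphi_0\dd t.
\]
Thus $\int_t^{\sqrt\pi}\re V\dd r\ge0$. It follows that $G>0$ on $[0,\sqrt\pi)$, and Lemma~\ref{lem:rival} contradicts~(\ref{contra}).
\end{proof}

Theorems~\ref{th:triaxial} and~\ref{th:runup}(i) together cover every rigid body, including the spherical one.

\subsection{Quadratic control effort}\label{sec:effort}

The limits~(\ref{limits}) distinguish some torque directions even when they are equal. The next theorem shows that a cost with no preferred direction can also favor unwinding.

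\begin{theorem}\label{th:effort}
Fix $\lambda\in(0,1]$, and let $J=\mathrm{diag}(\varepsilon,1,1+\lambda\varepsilon)$. For every sufficiently small $\varepsilon>0$, there is a desired attitude with $E(-\qd)<E(\qd)$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ as in Lemma~\ref{lem:beam}, and put $\Delta=\pi+\eta$. Let $\delta=1-1/J_3$, and define $\alpha>0$ by $\delta\alpha^2=24\varepsilon^2$. Then $\alpha\asymp\sqrt\varepsilon$. Set
\[
\bm k=\bm e_3\cos\frac\Delta2-\bm e_2\sin\frac\Delta2,\qquad
\qd=-\exp(\alpha\bm k/2)\otimes\exp(\Delta\bm e_1/2),\qquad m_0(t)=6\alpha t(1-t).
\]
The scalar part of $\qd$ is positive. Let $\bm n_j=R\bm e_j$, and let $\bm m=RJ\bm\omega$ be the inertial angular momentum, so that $\|\bm u\|=\|\dot{\bm m}\|$. With a roll $\varphi$ on $[0,1]$, associate $\psi(s)=\varphi(\frac{1+s}2)-\frac\Delta2$. The choice of $\alpha$ gives
\begin{equation}
\varepsilon^2\int_0^1\ddot\varphi^2\dd t+24\alpha\delta\int_0^1m_0\cos^2\Big(\varphi-\frac\Delta2\Big)\dd t=8\varepsilon^2\,\mathcal W(\psi). \label{rescale}
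\end{equation}

First, let $\psi$ attain $W(\Delta/2)$, and consider the long maneuver
\[
\bm q(t)=\exp\Big(\frac{\bm k}2\int_0^tm_0\dd r\Big)\otimes\exp(\varphi(t)\bm e_1/2).
\]
Along it, $\bm k\cdot\bm n_1=0$, $\bm k\cdot\bm n_3=\cos(\varphi-\Delta/2)$, and
\[
\bm m=m_0\bm k+\lambda\varepsilon m_0(\bm k\cdot\bm n_3)\bm n_3+\varepsilon\dot\varphi\,\bm n_1 .
\]
The part of $\dot{\bm m}$ orthogonal to $\bm k$ has norm $\varepsilon|\ddot\varphi|+O(\varepsilon\alpha)$. For the part along $\bm k$, integrate the cross term by parts, using $\ddot m_0=-12\alpha$ and $\int\dot m_0^2\dd t=12\alpha^2$. Since $\lambda\varepsilon=\delta(1+o(1))$, relation~(\ref{rescale}) gives
\begin{equation}
E(-\qd)\le12\alpha^2+8\varepsilon^2\big(W(\Delta/2)+o(1)\big). \label{Eupper}
\end{equation}

Next, suppose that short maneuvers satisfy the same bound along a sequence $\varepsilon\to0$. Write $\bm m=m_0\bm k+\bm w$, and let $\rho=\|\dot{\bm w}\|_{L^2}$. Then $\bm w$ vanishes at both ends, and $\|\bm w\|\le\rho=O(\alpha)$. Also $\omega_2,\omega_3=O(\alpha)$, and
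\[
\dot{\bm n}_1=\big(\bm m-\delta(\bm m\cdot\bm n_3)\bm n_3\big)\times\bm n_1 .
\]
It follows that
\begin{equation}
\bm n_1=\bm e_1+O(\alpha),\qquad \bm k\cdot\bm n_1=O(\rho+\varepsilon\alpha),\qquad
\bm m\cdot\bm n_1=\bm w\cdot\bm e_1+O(\alpha\rho+\varepsilon\alpha^2). \label{apriori}
\end{equation}
The longitude of $\bm n_1$ about $\bm k$ increases by exactly $\alpha$ during the maneuver. Its rate is
\[
\frac{\bm k\cdot(\bm n_1\times\dot{\bm n}_1)}{1-(\bm k\cdot\bm n_1)^2}=m_0+\bm k\cdot\bm w-\delta m_0(\bm k\cdot\bm n_3)^2+O(\rho^2+\varepsilon^2).
\]
Since $\int m_0\dd t=\alpha$, we obtain
\begin{align}
\int_0^1\|\bm u\|^2\dd t-12\alpha^2&=\rho^2+24\alpha\int_0^1\bm k\cdot\bm w\dd t\notag\\
&=\rho^2+24\alpha\delta\int_0^1m_0(\bm k\cdot\bm n_3)^2\dd t+O\big(\alpha(\rho^2+\varepsilon^2)\big). \label{Elower}
\end{align}
In particular, $\rho=O(\varepsilon)$.

Put $\varphi(t)=\varepsilon^{-1}\int_0^t\bm w\cdot\bm e_1\dd r$. This function is bounded in $H^2$, its derivative vanishes at both ends, and $\varepsilon^2\int\ddot\varphi^2\dd t\le\rho^2$. By~(\ref{apriori}), $\omega_1=\bm m\cdot\bm n_1/\varepsilon=\dot\varphi+O(\alpha)$. Hence $\bm q=\exp(\varphi\bm e_1/2)+O(\alpha)$. Take a weak limit of $\varphi$ in $H^2$. It satisfies $\varphi(1)\in\eta-\pi+4\pi\mathbb Z$. By~(\ref{rescale}), (\ref{Elower}) and the assumed bound, its associated function satisfies $\mathcal W(\psi)\le W(\Delta/2)$.

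If $\varphi(1)=\eta-\pi$, then $-\psi-\pi$ is admissible for $W((\pi-\eta)/2)$ and has the same cost. This contradicts Lemma~\ref{lem:beam}. Otherwise $|\varphi(1)|\ge3\pi$, and $\mathcal W(\psi)\ge6(3\pi/2)^2>133$. This is also impossible, because the test function $\Delta\chi/2$ gives $W(\Delta/2)\le6(\Delta/2)^2+72<98$.
\end{proof}

\subsection{The cost of avoiding unwinding}\label{sec:price}

We now compare two design rules: ending at the nearer equilibrium, and keeping $\theta(t)\le\pi$ throughout the maneuver.

\begin{theorem}\label{th:price}
Let the desired attitude be a rotation by $\theta_0<\pi$.

(i) For every rigid body and all limits~(\ref{limits}), we have $T(\qd)<3\,T(-\qd)$.

(ii) Let $J_2<J_1<J_3$, and let the limits be $(\bar U_1,\varepsilon\bar U_2,\varepsilon\bar U_3)$ with fixed $\bar U_k>0$. Suppose that $\qd$ is fixed and is not a rotation about $\bm e_1$. Then, as $\varepsilon\to0$,
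\[
T_{\mathrm{opt}}\asymp\sqrt{\log(1/\varepsilon)},\qquad T_{\mathrm{uf}}\asymp\varepsilon^{-1/2}.
\]
Moreover, every minimum-time maneuver has total rotation at least $(1-o(1))\kappa^{-1}\log(1/\varepsilon)$, where $\kappa=\sqrt{c_2c_3}$.
\end{theorem}

\begin{proof}
(i) Rescale time so that $\max_kU_k/J_k=1$. A full turn about the maximizing axis takes time $2\sqrt{2\pi}$ and changes the sign of $\bm q$. Hence $T(\qd)\le T(-\qd)+2\sqrt{2\pi}$, and it suffices to prove that $T(-\qd)>\sqrt{2\pi}$.

The identity $c_1+c_2+c_3=-c_1c_2c_3$ gives $|c_1+c_2+c_3|\le1$. By Euler's equations and the inequality $|\omega_1\omega_2\omega_3|\le\|\bm\omega\|^3/(3\sqrt3)$,
\[
\Big|\frac{\mathrm d}{\mathrm dt}\|\bm\omega\|\Big|\le\sqrt3+\frac{\|\bm\omega\|^2}{3\sqrt3}.
\]
For a maneuver of duration $t_{\mathrm f}\le\sqrt{2\pi}$, comparison from both ends gives $\|\bm\omega\|\le3\tan(\min\{t,t_{\mathrm f}-t\}/\sqrt3)$. Its total rotation is therefore at most $6\sqrt3\log\sec\sqrt{\pi/6}<3.01$. By~(\ref{length}), it is not long. This proves (i).

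(ii) Rescale time so that $U_1=J_1$. Multiply $\varepsilon$ by a constant so that all $w_\pm$ with $|w_+|+|w_-|\le1$ are admissible. Admissible values of $w_\pm$ remain bounded. Let
\[
\Psi(t)=\int_0^t\omega_1\dd r,\qquad A(t)=\varepsilon\int_0^t|z|\dd r .
\]
Thus $A(t)$ is the length of the path of $R\bm e_1$. The exact equations~(\ref{modes}) give
\begin{equation}
A(t)\le C\varepsilon t^2\exp\Big(\kappa\osc_{[0,t]}\Psi\Big). \label{growth}
\end{equation}
While $A\le1$, the tilt is at most $A$, and~(\ref{scaled}) gives
\begin{equation}
\varepsilon\xi=O(A),\qquad \varphi-\Psi=O(A^2),\qquad \varepsilon\xi(t)=\varepsilon\int_0^t\ee^{\ii\Psi}z\dd r+O(A^3). \label{smalltilt}
\end{equation}
Every maneuver to $\pm\qd$ has $A(t_{\mathrm f})\ge\alpha_{\mathrm d}$, where $\alpha_{\mathrm d}>0$ is the tilt of $\qd$.

We first estimate $T_{\mathrm{uf}}$. The eigenaxis rotation, slowed down to satisfy the limits, gives $T_{\mathrm{uf}}\le C\varepsilon^{-1/2}$. Conversely, consider an unwinding-free maneuver. Let $t_1$ be the first time at which $A$ equals a small constant $\alpha_1\le\alpha_{\mathrm d}$. By~(\ref{smalltilt}), on $[0,t_1]$,
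\[
0\le\qd^{\mathrm T}\bm q=\qd^{\mathrm T}\exp(\Psi\bm e_1/2)+O(\alpha_1).
\]
The leading term is a sinusoid in $\Psi$ with period $4\pi$ and amplitude at least $\cos(\theta_0/2)$. If $\alpha_1$ is small enough, this forces $\osc_{[0,t_1]}\Psi<4\pi$. Then~(\ref{growth}) gives $t_1\ge c\varepsilon^{-1/2}$.

Next, $\|J\bm\omega(t)\|\le\int_0^t\|\bm u\|\dd r$ implies $\osc\Psi\le Ct_{\mathrm f}^2$ for every maneuver. Hence~(\ref{growth}) gives $T_{\mathrm{opt}}^2\ge c\log(1/\varepsilon)$.

For the upper bound, fix a small $\delta>0$, and define $L$ by $\varepsilon\ee^{\kappa L}=\delta$. Prescribe
\[
\Psi(t)=\beta_L\big(\min\{t,t_{\mathrm f}-t\}/\sqrt2\big),\qquad t_{\mathrm f}=4\sqrt{2L},
\]
so that $|\ddot\Psi|\le1/2$. Let $w_-=0$. Let $w_+=\mu$ on the first half of the interval and $w_+=-\mu$ on the second, where $0\le\mu\le1$. Then $y_-=0$ and
\[
\varepsilon y_+(t)=\mu\delta\,\ee^{\kappa(\Psi(t)-L)}\int_0^{\min\{t,t_{\mathrm f}-t\}}\ee^{-\kappa\Psi}\dd r .
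\]
The motion ends at rest, with $\varepsilon|z|\le C\delta$ and $A(t_{\mathrm f})\le C\delta$. The required control $v_1=\ddot\Psi-\varepsilon^2c_1z_2z_3$ is thus admissible for small $\delta$. For $\mu=1$, relation~(\ref{smalltilt}) and dominated convergence about $t_{\mathrm f}/2$ give
\[
\varepsilon|\xi(t_{\mathrm f})|=\big(2\gamma|b\Gamma|+o(1)\big)\delta+O(\delta^3).
\]
For a sufficiently small fixed $\delta$, the final tilt therefore exceeds a constant $\alpha_*>0$ independent of $\varepsilon$. By varying $\mu$, every tilt $\alpha\in[0,\alpha_*]$ is obtained.

Pure rolls before and after this maneuver take bounded time and turn its end point into $\exp(\alpha\bm e_2/2)$. Every unit quaternion has the form
\[
\exp(\varphi_1\bm e_1/2)\otimes\exp(\alpha\bm e_2/2)\otimes\exp(\varphi_2\bm e_1/2),\qquad 0\le\alpha\le\pi.
\]
It is therefore reached by two rolls and at most $\lceil\pi/\alpha_*\rceil$ of these maneuvers. Hence $T_{\mathrm{opt}}\le C\sqrt{\log(1/\varepsilon)}$. Inserting this bound into~(\ref{growth}) gives $\kappa\osc\Psi\ge(1-o(1))\log(1/\varepsilon)$ for every minimum-time maneuver. This proves (ii).
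\end{proof}

\begin{remark}
The time savings can be realized in closed loop by integral sliding mode control~\cite{utkin}. Add a disturbance with $|d_k|\le\lambda U_k$ to~(\ref{model}), where $0<\lambda<1$. Let $(\bm\omega_{\mathrm r},\bm u_{\mathrm r})$ be a minimum-time maneuver slowed by the factor $(1-\lambda)^{-1/2}$ and followed by rest. The law
\[
u_k=u_{\mathrm rk}-\lambda U_k\,\mathrm{sgn}(s_k),\qquad \bm s=\bm\omega-\bm\omega_{\mathrm r},
\]
respects~(\ref{limits}). Along every Filippov solution, $V=\frac12\bm s^{\mathrm T}J\bm s$ satisfies $V(0)=0$ and $\dot V\le-\bm s^{\mathrm T}(\bm\omega_{\mathrm r}\times J\bm s)\le CV$. Thus $\bm s\equiv\bm0$, and the maneuver ends at time $T_{\mathrm{opt}}/\sqrt{1-\lambda}$. In the cases of Theorems~\ref{th:triaxial} and~\ref{th:runup}, and for small $\lambda$, no controller that selects the nearer equilibrium can match this time, even without a disturbance.
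\end{remark}

\section{Example}

The spacecraft simulated in~\cite{dong1} has principal moments $114$, $86$ and $87\ \mathrm{kg\,m^2}$. In our labeling, $(J_1,J_2,J_3)=(87,86,114)$, so
\[
\kappa=\sqrt{\frac{27}{86\cdot114}}\approx0.0525 .
\]
One revolution about the intermediate axis amplifies the unstable transverse rate by $\ee^{2\pi\kappa}\approx1.39$.

By Theorem~\ref{th:triaxial}, there are torque limits under which this spacecraft performs a certain $1^\circ$ reorientation fastest by going the long way. By Theorem~\ref{th:price}(ii), the leading lower bound on the total rotation of its optimal maneuvers grows by about seven revolutions whenever the two transverse limits are divided by ten. These are analytic consequences for sufficiently weak transverse actuators. They make no claim about the two particular scenarios simulated in~\cite{dong1}.

\section{Conclusion}

Starting and ending at rest does not make the nearer quaternion equilibrium optimal. For every rigid body, suitable torque limits make the long way strictly faster on an open set of attitudes. Slender bodies provide examples with equal limits and with isotropic quadratic effort. Selecting the nearer equilibrium loses less than a factor three in time. Keeping the error angle at most $\pi$, however, can make a triaxial spacecraft with two weak actuators exponentially slower.

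The advantage of the long way in Theorems~\ref{th:triaxial} to~\ref{th:effort} is strict but may be small. The best constant in Theorem~\ref{th:price}(i), and explicit thresholds for the small parameters, remain to be determined.

\end{document}
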